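\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\TT}{\mathrm{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}

\title{The Order of the Worst-Case Attraction Radius for Iterative Refinement of Non-Hermitian Eigendecompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, how small the initial residual must be in the worst case for Terao's right-only refinement and for the $W$-method with exact initial biorthogonalization. The setting is exact arithmetic, an $n\times n$ complex matrix $A$ with simple eigenvalues, and one approximate eigenpair, with a unit vector, for each eigenvalue. Let $\omega$ be the distance from $A$ to the matrices with a multiple eigenvalue, let $\|A\|_2\le K\omega$, and put $L=\min\{n,\ln(1+2K)\}$. Both methods converge quadratically if the residual matrix has spectral norm at most $\omega/(100\sqrt L)$. No separate assumption on the conditioning of the eigenvectors is needed. Conversely, on an explicit family of triangular matrices, each method breaks down from some complex initial approximation with a rank-one residual of norm $\mathcal O(\omega/\sqrt L)$. The worst-case attraction radius is therefore of order $\omega/\sqrt L$ in the spectral and Frobenius norms. For the largest residual of a single eigenpair it is of order $\omega/\sqrt{nL}$, provided that $K\ge n^3$. Cluster stabilization and rounding errors are not analyzed.
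\end{abstract}

\section{Introduction}\label{sec:intro}

Iterative refinement turns a low-precision eigendecomposition into an accurate one by means of matrix products. Terao \cite{terao} studied two such methods for non-Hermitian matrices. The right-only method uses the inverse of the approximate eigenvector matrix, and the $W$-method replaces that inverse by approximate left eigenvectors. Second-order estimates for one step are proved in \cite{terao}, and the size of the attraction region is left open. The present paper asks how far this local theory can be extended when the initial accuracy is measured by the residual $R=A\widehat V-\widehat V\widehat D$.

Simultaneous correction of all eigenpairs goes back at least to Jahn \cite{jahn}. Ogita and Aishima \cite{oa} developed a version for symmetric matrices that uses only matrix products. For general matrices, sufficient conditions for convergence of related iterations were given by Ghosh, Hager, and Sarmah \cite{ghs}, by Kenmoe et al.\ \cite{kenmoe}, by Khouja, Mourrain, and Yakoubsohn \cite{kmy}, and recently, for a Jacobi-type method, by Begovi\'c Kova\v{c}, Milolo\v{z}a Pandur, and Perkovi\'c \cite{bmp}. The closest of these works is \cite{kmy}, whose iteration differs from the $W$-method only in its denominators. The tests in \cite{kenmoe,kmy,bmp} require the off-diagonal part of $\widehat V^{-1}A\widehat V$ to be small compared with the smallest gap. As conditions on $R$, they can combine the ill-conditioning of one part of the spectrum with a small gap in another part.

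A natural scale for $R$ is the Wilkinson distance $\omega$ from $A$ to the matrices with a multiple eigenvalue. By a theorem of Alam and Bora \cite{ab,abbo}, $\omega$ is the level at which pseudospectral components first meet. An approximate eigenpair with residual below $\omega$ therefore belongs to one definite eigenvalue. One might hope that refinement succeeds whenever $\|R\|_2$ is a small fixed fraction of $\omega$. We show that this is false, and that the loss is the square root of a logarithm.

All results concern simple eigenvalues and exact arithmetic. The initial approximation contains one pair for each eigenvalue, and the $W$-method starts with exact biorthogonalization. With $\|A\|_2\le K\omega$ and $L=\min\{n,\ln(1+2K)\}$, the contributions are the following.
\begin{itemize}
\item Both methods converge quadratically if $\|R\|_2\le\omega/(100\sqrt L)$ (Theorem~\ref{thm:conv}). Already for $n=4$, tests based on the smallest gap can require $\|R\|_2=\mathcal O(\omega^2)$ (Remark~\ref{rem:compare}).
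\item For initial vectors obtained by inverse iteration from a common right-hand side, one Taylor coefficient of the $k$th iterate is an integer that does not depend on the matrix. It is at least $m!/2^{m-1}$, where $m=2^k$ (Proposition~\ref{prop:coef}).
\item On explicit triangular matrices, this coefficient forces exponentially large iterates on an open set of initial approximations, and a breakdown at some initial approximation (Theorem~\ref{thm:fail}).
\item Consequently, the worst-case attraction radius has order $\omega/\sqrt L$ in the spectral and Frobenius norms. If $K\ge n^3$, it has order $\omega/\sqrt{nL}$ for the largest column of $R$, which can be as small as $\omega/n$ (Theorem~\ref{thm:main}). The same conclusions hold for the iteration of \cite{kmy} (Remark~\ref{rem:kmy}).
\end{itemize}

Several tools come from other problems. Colbrook \cite[Lemma 2.1]{colbrook} applied Koebe's quarter theorem to the eigenvalues of a rank-one pencil in order to compare condition numbers with gaps. Banks et al.\ \cite{bkms} used the limiting area of the pseudospectrum to bound sums of squared condition numbers. Proposition~\ref{prop:area} combines these two ideas, at the finite level $\omega$ and with a logarithmic area. The symmetrization over trees in Proposition~\ref{prop:coef} is a special case of a formula of Petrov \cite{petrov}.

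Section~\ref{sec:setting} defines the methods and the attraction radii. Section~\ref{sec:conv} proves convergence. Section~\ref{sec:coef} estimates the Taylor coefficient, and Section~\ref{sec:fail} constructs the examples and determines the radii. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Problem setting and notation}\label{sec:setting}

Let $A\in\C^{n\times n}$, $n\ge2$, have simple eigenvalues, and write
\[
AV=V\Lambda,\qquad W^{\HH}V=I,\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_n).
\]
The columns $v_j$ of $V$ are unit vectors. Thus $\kappa_j:=\|w_j\|_2$ is the condition number of $\lambda_j$, where $w_j$ is the $j$th column of $W$. For a matrix $M$, $\diag(M)$ is its diagonal part and $\off(M)=M-\diag(M)$. The entrywise product is denoted by $\circ$, and $\|M\|_{\mathrm c}$ is the largest Euclidean norm of a column.

\subsection{Initial approximations}

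Define
\[
\omega:=\min\{\|B-A\|_2: B\text{ has a multiple eigenvalue}\},\qquad
\Omega:=\{z:\sigma_{\min}(A-zI)<\omega\}.
\]
Then $0<\omega\le\|A\|_2$. The theorem of Alam and Bora \cite{ab,abbo} states that $\omega$ is the supremum of those $\varepsilon$ for which the pseudospectrum $\{z:\sigma_{\min}(A-zI)<\varepsilon\}$ has $n$ connected components. Each component of a pseudospectrum contains an eigenvalue, and each path in $\Omega$ lies in a pseudospectrum with $\varepsilon<\omega$. Hence $\Omega$ has exactly $n$ components $\Omega_1,\dots,\Omega_n$, with $\lambda_j\in\Omega_j$.

A \emph{start} consists of a matrix $\widehat V$ with unit columns $\widehat v_j$ and a matrix $\widehat D=\diag(\widehat d_1,\dots,\widehat d_n)$. Its residual is $R=A\widehat V-\widehat V\widehat D$. The start is \emph{matched} if the eigenvalues can be numbered so that $\widehat d_j\in\Omega_j$ for all $j$; we always use that numbering. If $\|R\|_{\mathrm c}<\omega$, every $\widehat d_j$ lies in $\Omega$, so matching only excludes two approximations of the same eigenvalue. By continuity of eigenvalues, a start is matched whenever $\widehat D$ lists the eigenvalues of some $B$ with $\|B-A\|_2<\omega$.

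\subsection{The two methods}

Put $V_0=\widehat V$, $D_0=\widehat D$, and $W_0^{\HH}=V_0^{-1}$. The last relation is the result of the exact biorthogonalization used in \cite{terao}. Writing $D_k=\diag(d_{k,1},\dots,d_{k,n})$, one step computes
\begin{equation}\label{eq:step}
\begin{gathered}
Y_k^W=W_k^{\HH}(AV_k-V_kD_k),\qquad D_{k+1}=D_k+\diag(Y_k^W),\\
(E_k)_{ij}=\frac{(Y_k^W)_{ij}}{d_{k+1,j}-d_{k+1,i}}\quad(i\ne j),\qquad (E_k)_{ii}=0,\qquad V_{k+1}=V_k(I+E_k).
\end{gathered}
\end{equation}
Let $\Delta_k=W_k^{\HH}V_k-I$. The \emph{right-only method} takes $W_k^{\HH}=V_k^{-1}$ in every step. The \emph{$W$-method} takes $W_{k+1}^{\HH}=(I-\Delta_k-E_k)W_k^{\HH}$. These are the simple-eigenvalue branches of Algorithms 1 and 2 of \cite{terao}. A step \emph{breaks down} if it needs an inverse that does not exist or if a denominator in \eqref{eq:step} vanishes.

Set $\vartheta=0$ for the right-only method and $\vartheta=1$ for the $W$-method. When $V_k$ and $V_{k+1}$ are invertible, put $Y_k=V_k^{-1}AV_k-D_k$. The exact identities of \cite[Section 3]{terao} read
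\begin{align}
Y_k^W&=(I+\Delta_k)Y_k,\label{eq:YW}\\
Y_{k+1}&=(I+E_k)^{-1}\bigl[\{\off(Y_k)-\diag(\Delta_kY_k)\}E_k-\Delta_kY_k\bigr],\label{eq:Y}\\
\Delta_{k+1}&=-\vartheta\,(E_k^2+E_k\Delta_k+\Delta_k^2+\Delta_k^2E_k+E_k\Delta_kE_k).\label{eq:Delta}
\end{align}
They follow by expansion, using $E_kD_{k+1}-D_{k+1}E_k=\off(Y_k^W)$.

If $V_0$ is replaced by $V_0S$ with $S$ diagonal and invertible, then $V_k$ becomes $V_kS$ and $D_k$ is unchanged. Convergence and breakdown are therefore independent of the column scaling. Unit columns serve only to measure $R$.

\subsection{Attraction radii}

Fix one of the two methods, $n\ge2$, $K\ge1$, and a norm $*\in\{2,F,\mathrm c\}$. Consider all matrices $A$ of order between $2$ and $n$ with simple eigenvalues and $\|A\|_2\le K\omega$. Let $\rho_*(n,K)$ be the supremum of those $\delta\in[0,1]$ for which, for every such $A$ and every matched start with $\|R\|_*<\delta\omega$, the method never breaks down and converges to an eigendecomposition of $A$. Finally, put
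\[
L=L(n,K):=\min\{n,\ln(1+2K)\}>1.
\]

\section{Convergence from a small residual}\label{sec:conv}

The iteration is controlled by the quantity
\begin{equation}\label{eq:chi}
\chi:=\max_j\Bigl(\sum_{i\ne j}\frac{\kappa_i^2}{|\lambda_i-\lambda_j|^2}\Bigr)^{1/2}.
\end{equation}
We first bound $\chi$ in terms of $\omega$, and then choose norms in which $\chi$ is the only constant.

\subsection{Consequences of rank-one perturbations}

For unit vectors $x,y$ and $|t|<\omega$, all eigenvalues of $A+txy^{\HH}$ lie in $\Omega$. By continuity, exactly one of them lies in $\Omega_j$. Call it $\phi_j(t)$. This function is holomorphic, with
\[
\phi_j(0)=\lambda_j,\qquad \phi_j'(0)=(w_j^{\HH}x)(y^{\HH}v_j).
\]
It is either constant or injective. Indeed, $\det(zI-A-txy^{\HH})$ is affine in $t$, so a point $z$ that is an eigenvalue for two values of $t$ is an eigenvalue for all $t$.

We use Koebe's quarter and growth theorems \cite[Chapter 2]{duren}. If $\phi$ is holomorphic and injective on $|t|<\omega$, then its image contains the open disc of radius $\omega|\phi'(0)|/4$ about $\phi(0)$, and
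\begin{equation}\label{eq:koebe}
|\phi(t)-\phi(0)|\le\frac{|t|\,|\phi'(0)|}{(1-|t|/\omega)^2}.
\end{equation}

\begin{proposition}[Logarithmic area bound]\label{prop:area}
\emph{Setup.} Let $A$ have simple eigenvalues and $\|A\|_2\le K\omega$.

\emph{Claim.} We have
\[
\omega\chi\le\min\bigl\{4\sqrt{n-1},\ \sqrt{2\ln(1+2K)}\bigr\}\le4\sqrt L.
\]
\end{proposition}

\begin{proof}
Fix $j$. For each $i\ne j$, form $\phi_i$ with $x=w_i/\kappa_i$ and $y=v_i$. Then $\phi_i'(0)=\kappa_i$, so $\phi_i$ is injective. It omits $\lambda_j$, and the quarter theorem gives $\omega\kappa_i\le4|\lambda_i-\lambda_j|$. This proves the first bound.

The function $\phi_i'/(\phi_i-\lambda_j)$ is holomorphic. The mean value inequality and a change of variables give
\begin{equation}\label{eq:area}
\frac{\pi\omega^2\kappa_i^2}{|\lambda_i-\lambda_j|^2}
\le\int_{|t|<\omega}\frac{|\phi_i'(t)|^2}{|\phi_i(t)-\lambda_j|^2}\,\mathrm d^2t
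\le\int_{\Omega_i}\frac{\mathrm d^2z}{|z-\lambda_j|^2}.
\end{equation}
The disc $|z-\lambda_j|<\omega$ lies in $\Omega_j$, and $|z|<\|A\|_2+\omega$ on $\Omega$. The disjoint sets $\Omega_i$, $i\ne j$, therefore lie in the annulus $\omega\le|z-\lambda_j|\le(1+2K)\omega$. The integral of $|z-\lambda_j|^{-2}$ over this annulus is $2\pi\ln(1+2K)$. Summing \eqref{eq:area} over $i\ne j$ proves the second bound.
\end{proof}

\begin{proposition}[Component along the exact eigenvector]\label{prop:angle}
\emph{Setup.} Let $\|\widehat v\|_2=1$, $\widehat d\in\Omega_j$, $r=A\widehat v-\widehat d\widehat v$, and $\varepsilon=\|r\|_2<\omega$.

\emph{Claim.} We have $|w_j^{\HH}\widehat v|\ge(1-\varepsilon/\omega)^2$.
\end{proposition}

\begin{proof}
By continuity in $\widehat d$, we may assume $\widehat d\ne\lambda_j$. Then $\varepsilon>0$. Form $\phi_j$ with $x=-r/\varepsilon$ and $y=\widehat v$. Since $(A-r\widehat v^{\HH})\widehat v=\widehat d\widehat v$, we have $\phi_j(\varepsilon)=\widehat d\ne\phi_j(0)$, so $\phi_j$ is injective. Moreover,
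\[
\varepsilon|\phi_j'(0)|\le|w_j^{\HH}r|=|\lambda_j-\widehat d|\,|w_j^{\HH}\widehat v|.
\]
Insert this in \eqref{eq:koebe} with $t=\varepsilon$ and cancel $|\widehat d-\lambda_j|$.
\end{proof}

\subsection{Norms for the driving matrix and the correction}

Let $Q=\diag(\kappa_1,\dots,\kappa_n)$, and define
\[
\nu(Y):=\chi\max_i\frac{\|e_i^{\TT}Y\|_2}{\kappa_i},\qquad
\|M\|_Q:=\max\{\|M\|_2,\ \|Q^{-1}MQ\|_\infty\},
\]
where $\|\cdot\|_\infty$ is the largest absolute row sum. The norm $\|\cdot\|_Q$ is submultiplicative and $\|I\|_Q=1$. Setting entries to zero does not increase $\nu$. Estimating one row at a time gives
\begin{equation}\label{eq:module}
\nu(MYM')\le\|Q^{-1}MQ\|_\infty\,\nu(Y)\,\|M'\|_2\le\|M\|_Q\,\nu(Y)\,\|M'\|_Q.
\end{equation}
Since $\kappa_j\le\chi|\lambda_i-\lambda_j|$ for $i\ne j$, we also have
\begin{equation}\label{eq:diag}
|Y_{jj}|\le\nu(Y)\,|\lambda_i-\lambda_j|\qquad(i\ne j).
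\end{equation}

\begin{proposition}[Division by the gaps]\label{prop:divide}
\emph{Setup.} Let $E$ have zero diagonal, and let $|E_{ij}|\le|Y_{ij}|/|\lambda_i-\lambda_j|$ for $i\ne j$.

\emph{Claim.} We have $\|E\|_Q\le\nu(Y)$.
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\sum_j|E_{ij}|\frac{\kappa_j}{\kappa_i}
\le\frac{\|e_i^{\TT}Y\|_2}{\kappa_i}\Bigl(\sum_{j\ne i}\frac{\kappa_j^2}{|\lambda_i-\lambda_j|^2}\Bigr)^{1/2}\le\nu(Y).
\]
For the spectral norm we use the standard row-column estimate for entrywise products. For every vector $x$,
\[
\|Ex\|_2^2\le\sum_i\|e_i^{\TT}Y\|_2^2\sum_{j\ne i}\frac{|x_j|^2}{|\lambda_i-\lambda_j|^2}
\le\frac{\nu(Y)^2}{\chi^2}\sum_j|x_j|^2\sum_{i\ne j}\frac{\kappa_i^2}{|\lambda_i-\lambda_j|^2}
\le\nu(Y)^2\|x\|_2^2.\qedhere
\]
\end{proof}

\subsection{Quadratic convergence of both methods}

\begin{theorem}[Convergence from a matched start]\label{thm:conv}
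\emph{Setup.} Let $A$ have simple eigenvalues and $\|A\|_2\le K\omega$. Let a matched start satisfy
\begin{equation}\label{eq:small}
\|R\|_2\le\tfrac1{25}\min\{\omega,\chi^{-1}\}.
\end{equation}
By Proposition~\ref{prop:area}, this holds if $\|R\|_2\le\omega/(100\sqrt L)$.

\emph{Claims.} For both methods:
\begin{enumerate}
\item $\widehat V$ is invertible, no step breaks down, and $|d_{k,i}-d_{k,j}|\ge\frac34|\lambda_i-\lambda_j|$ for all $i,j,k$.
\item $(V_k,W_k^{\HH},D_k)$ converges to a triple $(V_\infty,V_\infty^{-1},\Lambda)$ with $AV_\infty=V_\infty\Lambda$. The errors are $\mathcal O(4^{-2^k})$ as $k\to\infty$, and
\[
|d_{k,j}-\lambda_j|\le4^{-2^k}\min_{i\ne j}|\lambda_i-\lambda_j|.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:angle}, $|w_j^{\HH}\widehat v_j|\ge(24/25)^2$. Rescale the columns of $V_0$ so that $W^{\HH}V_0=I+N$ with $\diag(N)=0$, and put
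\[
B:=W^{\HH}(AV_0-V_0D_0)=\Lambda(I+N)-(I+N)D_0.
\]
Row $i$ of $W^{\HH}$ has norm $\kappa_i$, so $\nu(B)\le(25/24)^2\chi\|R\|_2<1/23$. The diagonal of $B$ is $\Lambda-D_0$, whence $\nu(D_0-\Lambda)<1/23$. Off the diagonal, $N_{ij}=B_{ij}/(\lambda_i-d_{0,j})$, and \eqref{eq:diag} gives $|\lambda_i-d_{0,j}|\ge\frac{22}{23}|\lambda_i-\lambda_j|$. Proposition~\ref{prop:divide} yields $\|N\|_Q\le1/22$. Thus $V_0$ is invertible, and $Y_0=(I+N)^{-1}B$ satisfies
\[
\nu(Y_0)\le\tfrac{22}{21}\cdot\tfrac1{23}<\tfrac1{20}.
\]

Let $u_k=\max\{\nu(Y_k),\|\Delta_k\|_Q\}$. Assume that $V_l$ is invertible and $u_l\le4^{-l}/20$ for all $l\le k$; this holds for $k=0$. By \eqref{eq:YW} and \eqref{eq:module}, $\nu(Y_l^W)\le1.05u_l$. Therefore
\begin{equation}\label{eq:drift}
\nu(D_{k+1}-\Lambda)\le\frac1{23}+1.05\sum_{l\le k}u_l\le\frac1{23}+\frac{1.05}{15}<\frac18.
\end{equation}
By \eqref{eq:diag}, each denominator in \eqref{eq:step} has modulus at least $\frac34|\lambda_i-\lambda_j|$. Proposition~\ref{prop:divide} now gives $\|E_k\|_Q\le1.4u_k\le0.07$, so $V_{k+1}$ is invertible. From \eqref{eq:Y} and \eqref{eq:Delta},
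\begin{align*}
\nu(Y_{k+1})&\le\frac{1.05\cdot1.4+1}{0.93}\,u_k^2\le5u_k^2,\\
\|\Delta_{k+1}\|_Q&\le(1.96+1.4+1)u_k^2+(1.4+1.96)u_k^3\le5u_k^2.
\end{align*}
Hence $u_{k+1}\le5u_k^2\le u_k/4$. This closes the induction, proves the first claim, and shows that $5u_k\le4^{-2^k}$.

Since $\|E_k\|_2\le1.4u_k$, the product $V_0(I+E_0)(I+E_1)\cdots$ converges to an invertible matrix $V_\infty$ at the stated rate. So does $W_k^{\HH}=(I+\Delta_k)V_k^{-1}$ to $V_\infty^{-1}$. The matrices $D_k$ have a limit $D_\infty$, with $\nu(D_k-D_\infty)\le1.05\sum_{l\ge k}u_l\le1.4u_k$. As $Y_k\to0$, we obtain $AV_\infty=V_\infty D_\infty$, so each diagonal entry of $D_\infty$ is an eigenvalue. By \eqref{eq:diag} and \eqref{eq:drift}, the $j$th entry can only be $\lambda_j$. The last inequality of the theorem follows from \eqref{eq:diag}.
\end{proof}

For example, if $\|A\|_2/\omega\le10^{16}$, then $\omega\chi\le8.7$. In that case $\|R\|_2\le\omega/220$ suffices in every dimension.

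\begin{remark}[Comparison with tests based on the smallest gap]\label{rem:compare}
For small $\eta>0$, let
\[
A=\begin{bmatrix}1&\eta^{-1}\\0&2\end{bmatrix}\oplus\diag(0,\eta),\qquad
\widehat V=\begin{bmatrix}1&1\\ \eta t&\eta(1+t)\end{bmatrix}\oplus I,\qquad
\widehat D=\diag(1+t,2+t,0,\eta).
\]
The resolvent is $\mathcal O(1/\eta)$ on circles of radius $1/3$ about $1,2$ and of radius $\eta/3$ about $0,\eta$. Also $\omega\le\eta/2$, so $\omega$ has order $\eta$. The nonzero residual columns are $\eta t(1-t)e_2$ and $-\eta t(1+t)e_2$. After normalization, Theorem~\ref{thm:conv} applies for all $|t|$ below an absolute constant. On the other hand, $(Y_0)_{12}(Y_0)_{21}=t^2(1-t^2)$ under every column scaling. For these small $t$, a test that bounds $\off(Y_0)$ by a constant times the smallest gap requires $t=\mathcal O(\eta)$, that is, $\|R\|_2=\mathcal O(\omega^2)$.
\end{remark}

\section{A Taylor coefficient of the iterates}\label{sec:coef}

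To show that Theorem~\ref{thm:conv} cannot be improved, we need a lower bound on the error that survives many steps. The leading error is a sum of many complex terms, which could cancel. The next proposition isolates a coefficient that is a sum of nonnegative integers.

\begin{proposition}[A coefficient independent of the matrix]\label{prop:coef}
\emph{Setup.} Let $A$ have simple eigenvalues, let $k\ge1$ and $m=2^k\le n$, and suppose that $\lambda_j\ne0$ and $w_j^{\HH}x\ne0$ for $j\le m$, where $x\in\C^n$. For $s\in\C^m$ near $0$, start either method from the unnormalized pairs
\begin{equation}\label{eq:start}
\widehat d_j=\lambda_j(1+s_j),\quad \widehat v_j=s_j(\widehat d_jI-A)^{-1}x\quad(j\le m),\qquad
\widehat d_j=\lambda_j,\quad\widehat v_j=v_j\quad(j>m).
\end{equation}
At $s_j=0$ we use the limit $\widehat v_j=(w_j^{\HH}x/\lambda_j)v_j$. Define
\[
\Phi(s):=\sum_{j=1}^m\frac{d_{k,j}(s)}{\lambda_j}.
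\]

\emph{Claim.} The function $\Phi$ is rational, and it is holomorphic at $0$. The coefficient $\gamma$ of $s_1s_2\cdots s_m$ in its Taylor series is an integer that depends only on $k$ and the method, and
\[
\gamma\ge\frac{m!}{2^{m-1}}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the leading terms.}
At $s=0$ the start is an exact eigendecomposition, which both methods leave fixed. Hence $V_l$, $W_l^{\HH}$, and $D_l$ are rational in $s$ and holomorphic at $0$. Column $j$ of the initial residual is $-s_jx$ for $j\le m$ and zero otherwise. For $i\le m$, entry $i$ of $V_0(0)^{-1}x$ is $\lambda_i$. Thus
\[
(Y_0)_{ij}=-\lambda_is_j+\mathcal O(\|s\|^2)\qquad(i,j\le m).
\]
By induction from \eqref{eq:step}--\eqref{eq:Delta}, the matrices $Y_l$, $E_l$, and $\Delta_l$ are $\mathcal O(\|s\|^{2^l})$, and their columns $j>m$ vanish identically. Their leading $m\times m$ blocks may therefore be multiplied separately.

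Put $\Theta=\diag(\lambda_1,\dots,\lambda_m)$, and define $T\in\C^{m\times m}$ by
\[
T_{ij}=\frac{\lambda_i}{\lambda_i-\lambda_j}\quad(i\ne j),\qquad T_{ii}=0.
\]
Write the homogeneous parts of degree $2^l$ of the leading blocks of $Y_l$ and $\Delta_l$ as $-\Theta P_l$ and $-\Theta Z_l\Theta^{-1}$. The corresponding part of $E_l$ is $P_l\circ T=-\Theta U_l\Theta^{-1}$, where $U_l=P_l\circ T^{\TT}$. Then $(P_0)_{ij}=s_j$, $Z_0=0$, and \eqref{eq:Y}--\eqref{eq:Delta} give
\begin{equation}\label{eq:lead}
P_{l+1}=\off(P_l)(P_l\circ T)+Z_lP_l,\qquad
Z_{l+1}=\vartheta\,(U_l^2+U_lZ_l+Z_l^2).
\end{equation}
The matrix $D_k+Y_k$ is similar to $A$, and $D_k$ has separated diagonal entries near $s=0$. First-order perturbation theory gives $\lambda_j=d_{k,j}+(Y_k)_{jj}+\mathcal O(\|Y_k\|^2)$. Hence
\[
\Phi(s)=m+\tr P_k+\mathcal O(\|s\|^{m+1}),
\]
and $\gamma$ is the coefficient of $s_1\cdots s_m$ in $\tr P_k$.

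\emph{Step 2: expansion in trees.}
For a directed graph $G$ on $\{0,\dots,q\}$, define a matrix $M_G$ by
\[
(M_G)_{ij}=\sum_{\substack{i_0,\dots,i_q\in\{1,\dots,m\}\\ i_0=i,\ i_q=j}}
s_{i_1}\cdots s_{i_q}\prod_{(p,p')\in G}T_{i_pi_{p'}}.
\]
Multiplying two such matrices identifies the last vertex of the first graph with the first vertex of the second. An entrywise product with $T$ or $T^{\TT}$ adds the edge $(0,q)$ or $(q,0)$. We have $P_0=M_{G_0}$, where $G_0$ has vertices $0,1$ and no edge.

In the expansion of $P_k$, each occurrence of $\off$ in \eqref{eq:lead} imposes a condition $i_p\ne i_{p'}$ with $0<p'-p<m$. A term of $\tr P_k$ contributes to $\gamma$ only if $i_0=i_m$ and $i_1,\dots,i_m$ are distinct. Such a term satisfies all these conditions. We may thus delete $\off$ from \eqref{eq:lead} without changing $\gamma$.

After this deletion, the following statements hold by induction, with $q=2^l$ and with connectivity understood without directions.
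\begin{itemize}
\item $P_l$ is a sum of matrices $M_G$ in which $G$ is a forest with two components, one containing $0$ and the other containing $q$.
\item $P_l\circ T$, $U_l$, and $Z_l$ are sums of matrices $M_G$ in which $G$ is a tree.
\end{itemize}
Indeed, an edge between $0$ and $q$ turns such a forest into a tree. Joining two trees at a vertex gives a tree. Joining a tree to either end of such a forest gives a forest of the same kind. All summands have coefficient $+1$.

Taking the trace identifies the vertices $0$ and $m$. Each forest occurring in $P_k$ then becomes a tree $G$ on $\{1,\dots,m\}$, which contributes
\[
\gamma_G=\sum_{\pi}\ \prod_{(p,p')\in G}\frac{\lambda_{\pi(p)}}{\lambda_{\pi(p)}-\lambda_{\pi(p')}}
\]
to $\gamma$. The sum is over all permutations of $\{1,\dots,m\}$.

\emph{Step 3: symmetrization.}
Sums of this type are evaluated in \cite[Theorem 2]{petrov}; the present case has a short proof. Regard the $\lambda_i$ as variables. A tree has no repeated edge, so $\gamma_G\prod_{i<j}(\lambda_i-\lambda_j)$ is a polynomial. It is alternating and has degree at most $\binom m2$. It is therefore a constant multiple of $\prod_{i<j}(\lambda_i-\lambda_j)$, and $\gamma_G$ is constant. Setting $\lambda_i=\tau^i$ and letting $\tau\to\infty$ gives
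\begin{equation}\label{eq:count}
\gamma_G=\#\{\pi:\ \pi(p)>\pi(p')\text{ for every edge }(p,p')\text{ of }G\}\ge0.
\end{equation}

It remains to count the permutations for one tree. Always choosing the term $P_l(P_l\circ T)$ produces graphs $G_l$, where $G_{l+1}$ consists of two consecutive copies of $G_l$ and the edge $(q,2q)$. In $G_l$ the vertex $0$ is isolated, and $\{1,\dots,q\}$ is a tree directed toward its root $q$. Let $a_l$ be the count \eqref{eq:count} for that tree. In $G_{l+1}$ the root must receive the label $1$, and any $q$ of the other labels can be assigned to the first copy. Hence
\[
a_0=1,\qquad a_{l+1}=\binom{2q-1}{q}a_l^2=\frac{(2q)!}{2(q!)^2}\,a_l^2.
\]
It follows that $a_l=q!/2^{q-1}$, and so $\gamma\ge a_k=m!/2^{m-1}$.
\end{proof}

\section{Examples with a small attraction region}\label{sec:fail}

Proposition~\ref{prop:coef} will show that relative errors of order $1/m$ in $m$ eigenvalues can make the iteration fail. We now construct matrices for which these errors produce a residual far below $\omega$.

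\subsection{A family of triangular matrices}

Let $h,\ell\in\{1,2,4,\dots\}$, and put $m=2h^2\ell$ and $\mu=4^{\ell+1}$. Number the pairs $(a,b)$ with $1\le a\le h\ell$ and $0\le b<2h$ by $j=1,\dots,m$, and set
\[
\lambda_j=4^{a/h}e^{\pi\mathrm ib/h},\qquad \sigma_j=(-1)^b,\qquad
p_j=\sqrt m\,\sigma_j,\qquad q_j=\sqrt m\,\lambda_j.
\]
Thus $1<|\lambda_j|\le\mu/4$. With $\Theta=\diag(\lambda_1,\dots,\lambda_m)$, define
\begin{equation}\label{eq:family}
A=\begin{bmatrix}\mu&\mu p^{\TT}&0\\0&\Theta&\mu q\\0&0&-\mu\end{bmatrix}\in\C^{(m+2)\times(m+2)}.
\end{equation}
The two remaining eigenvalues are numbered $\lambda_{m+1}=\mu$ and $\lambda_{m+2}=-\mu$. The resolvent is
\begin{equation}\label{eq:resolvent}
(zI-A)^{-1}=\begin{bmatrix}
\dfrac1{z-\mu}&\dfrac{\mu\,p^{\TT}(zI-\Theta)^{-1}}{z-\mu}&\dfrac{m\mu^2f(z)}{z^2-\mu^2}\\[3mm]
0&(zI-\Theta)^{-1}&\dfrac{\mu\,(zI-\Theta)^{-1}q}{z+\mu}\\[3mm]
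0&0&\dfrac1{z+\mu}
\end{bmatrix},
\end{equation}
where
\begin{equation}\label{eq:f}
f(z):=\sum_{j=1}^m\frac{\sigma_j\lambda_j}{z-\lambda_j}
=2h\sum_{a=1}^{h\ell}\frac1{\zeta_a-\zeta_a^{-1}},\qquad \zeta_a:=\frac{z^h}{4^a}.
\end{equation}
The two expressions for $f$ agree because they have the same simple poles and residues and vanish at infinity. The alternating signs keep $f$ bounded between the eigenvalues, independently of $\ell$.

To make this precise, let $\Gamma$ be the union of the following curves:
\begin{itemize}
\item the circles $|z|^h=2\cdot4^a$ for $0\le a\le h\ell$;
\item the segments of the $2h$ rays $z^h\in\mathrm i\mathbb R$ between the smallest and largest of these circles;
\item the circle $|z-\mu|=\mu/2$.
\end{itemize}
The first two groups lie in $|z|\le\mu/2$. They divide an annulus into $m$ cells, each containing one of $\lambda_1,\dots,\lambda_m$. All $m+2$ eigenvalues lie in different components of $\C\setminus\Gamma$.

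\begin{proposition}[Distance to a multiple eigenvalue]\label{prop:family}
\emph{Setup.} Let $A$, $f$, and $\Gamma$ be as above.

\emph{Claims.} For $z\in\Gamma$ and $j\le m$,
\begin{equation}\label{eq:net}
|z-\lambda_j|\ge\frac{|\lambda_j|}{2h},\qquad |f(z)|\le8h.
\end{equation}
Moreover,
\begin{equation}\label{eq:size}
\omega\ge\frac1{16hm},\qquad \mu\le\|A\|_2\le8m\,16^\ell,\qquad \frac{\|A\|_2}{\omega}\le128\,hm^2\,16^\ell.
\end{equation}
\end{proposition}

\begin{proof}
For $z\in\Gamma$, each $\zeta_a$ is purely imaginary or has modulus outside $(1/2,2)$. If $j$ corresponds to $(a,b)$, then $\zeta_a=\pm(z/\lambda_j)^h$. In the first case $|z/\lambda_j-1|\ge\sin(\pi/(2h))\ge1/h$. In the second case $|z/\lambda_j-1|\ge1-2^{-1/h}\ge1/(2h)$.

In both cases $|\zeta_a-\zeta_a^{-1}|\ge\frac34\max\{|\zeta_a|,|\zeta_a|^{-1}\}$. Consecutive values of $|\zeta_a|$ differ by a factor $4$, so $\sum_a\min\{|\zeta_a|,|\zeta_a|^{-1}\}\le8/3$. By \eqref{eq:f}, $|f(z)|\le2h\cdot\frac43\cdot\frac83<8h$.

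On $\Gamma$ we also have $|z\pm\mu|\ge\mu/2$ and $|z^2-\mu^2|\ge3\mu^2/4$. The block diagonal of \eqref{eq:resolvent} therefore has norm at most $2h\le hm$. Each of the two blocks directly above it has norm at most $4hm$, and they occupy disjoint rows and columns. The corner has modulus at most $32hm/3$. Hence $\|(zI-A)^{-1}\|_2\le16hm$ on $\Gamma$. No eigenvalue can cross $\Gamma$ under perturbations of norm less than $1/(16hm)$, which proves the bound on $\omega$. Finally, $\mu$ is an eigenvalue, and
\[
\|A\|_2\le\mu+\mu\max\{\|p\|_2,\|q\|_2\}\le\mu+\frac{m\mu^2}4\le\frac{m\mu^2}2=8m\,16^\ell.\qedhere
\]
\end{proof}

\subsection{Growth and breakdown}

We use Schottky's theorem in the form given by Ahlfors \cite{ahlfors}. If $g$ is holomorphic on the unit disc and omits $0$ and $1$, then
\begin{equation}\label{eq:schottky}
\ln|g(t)|\le\frac{1+|t|}{1-|t|}\bigl(7+\max\{0,\ln|g(0)|\}\bigr).
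\end{equation}

\begin{theorem}[Failure from a small rank-one residual]\label{thm:fail}
\emph{Setup.} Let $A$ be given by \eqref{eq:family} with $h\ell\ge2^{12}$, and let $k=\log_2m$. For $s$ in the polydisc $\mathcal P=\{s\in\C^m:\max_j|s_j|<200/m\}$, take the start \eqref{eq:start} with $x=e_{m+2}$ and normalize its columns.

\emph{Claims.} For each of the two methods:
\begin{enumerate}
\item For every $s\in\mathcal P$, the start is matched, $\widehat V$ is invertible, $R$ has rank at most one, and
\[
\|R\|_{\mathrm c}\le\frac{6000\,\omega}{\sqrt{m\ell}},\qquad
\|R\|_2=\|R\|_F\le\frac{6000\,\omega}{\sqrt\ell}.
\]
\item On a nonempty open subset of $\frac12\mathcal P$, the first $k$ steps do not break down and $\max_j|d_{k,j}|>2^m\|A\|_2$.
\item For some $s\in\mathcal P$, one of the first $k$ steps breaks down.
\end{enumerate}
\end{theorem}

\begin{proof}
The last column of \eqref{eq:resolvent} has a pole at each $\lambda_j$, $j\le m$. Hence $w_j^{\HH}x\ne0$, and Proposition~\ref{prop:coef} applies. We work with the unnormalized vectors in \eqref{eq:start}, which are holomorphic in $s$, and normalize only when measuring $R$.

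\emph{Claim 1.} Let $j\le m$. Since $h\ell\ge2^{12}$, we have $|s_j|<1/(20h)$. By \eqref{eq:net}, $\widehat d_j$ lies in the cell of $\lambda_j$. The function $f_j(z)=f(z)-\sigma_j\lambda_j/(z-\lambda_j)$ is holomorphic on the closed cell. By \eqref{eq:net} and the maximum principle, $|f_j|\le10h$ there. Thus
\[
|s_jf(\widehat d_j)|=|\sigma_j+s_jf_j(\widehat d_j)|\ge\tfrac12.
\]
Since $|\widehat d_j^{\,2}-\mu^2|\le5\mu^2/4$, the first entry of $\widehat v_j$ has modulus at least $2m/5$. The residual of this pair is $-s_je_{m+2}$, and the last two pairs are exact. Hence $R$ has rank at most one and, by \eqref{eq:size},
\[
\|R\|_{\mathrm c}\le\frac{500}{m^2}\le\frac{8000\,h\,\omega}{m}=\frac{4000\,\omega}{h\ell}<\omega.
\]
The stated bounds follow from $h\ell=\sqrt{m\ell/2}$ and $\|R\|_F\le\sqrt m\,\|R\|_{\mathrm c}$.

As $s_j$ varies, $\widehat d_j$ fills a disc about $\lambda_j$. This disc lies in $\Omega$ by the last display, and hence in $\Omega_j$. So the start is matched.

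Let $J=\{j\le m:s_j\ne0\}$. For $j\notin J$, column $j$ of $W^{\HH}\widehat V$ is a nonzero multiple of $e_j$. The principal submatrix on $J$ has entries $(w_i^{\HH}x)s_j/(\widehat d_j-\lambda_i)$. Up to nonzero row and column factors, this is a Cauchy matrix with distinct nodes. Therefore $\widehat V$ is invertible.

\emph{Claim 2.} The iterates are rational in $s$, and there is no breakdown at $s=0$. The parameters for which one of the first $k$ steps breaks down thus lie in the zero set of a nonzero polynomial. Suppose that $\max_j|d_{k,j}|\le2^m\|A\|_2$ at every point of $\frac12\mathcal P$ without such a breakdown. Then $|\Phi|\le m2^m\|A\|_2$ at those points. By Riemann's extension theorem, $\Phi$ extends holomorphically to $\frac12\mathcal P$ with the same bound. Proposition~\ref{prop:coef}, the inequality $m!\ge(m/e)^m$, and Cauchy's estimate give
\[
2\cdot18^m\le2\Bigl(\frac{50}e\Bigr)^m\le\gamma\Bigl(\frac{100}m\Bigr)^m\le m2^m\|A\|_2\le8m^2\,8^m.
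\]
The last step uses \eqref{eq:size} and $\ell\le m/2$. This is false for $m\ge8$. Hence some point of $\frac12\mathcal P$ has the required properties, and they persist in a neighborhood.

\emph{Claim 3.} Suppose that none of the first $k$ steps breaks down anywhere in $\mathcal P$. Then $D_k$ is holomorphic on $\mathcal P$ and has distinct diagonal entries. A pair with zero residual is not changed by \eqref{eq:step}, so the last two entries are always $\mu$ and $-\mu$. For $j\le m$ and $s\in\frac12\mathcal P$, the function
\[
g(t)=\frac{d_{k,j}(2ts)+\mu}{2\mu},\qquad|t|<1,
\]
therefore omits $0$ and $1$. Also $|g(0)|<1$. By \eqref{eq:schottky} at $t=1/2$,
\[
|d_{k,j}(s)|\le(2e^{21}+1)\mu<2^{32}\|A\|_2.
\]
Since $m>32$, this contradicts Claim 2.
\end{proof}

In these starts, each $\widehat d_j$ has relative error $\mathcal O(1/m)$, while the relative gaps have order $1/h$. The ratio is $\mathcal O(1/(h\ell))$. Each eigenvalue can thus be located to an arbitrarily small fraction of its own gap, and the simultaneous update can still fail.

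\subsection{The worst-case radii}

\begin{theorem}[Order of the attraction radius]\label{thm:main}
\emph{Setup.} Fix either method. Let $n\ge2$, $K\ge1$, and $L=\min\{n,\ln(1+2K)\}$, and let the radii be defined as in Section~\ref{sec:setting}.

\emph{Claims.} There is an absolute constant $C$ such that
\begin{equation}\label{eq:main1}
\frac1{100\sqrt L}\le\rho_2(n,K)\le\rho_F(n,K)\le\frac C{\sqrt L}.
\end{equation}
If $K\ge n^3$, then also
\begin{equation}\label{eq:main2}
\frac1{100\sqrt{nL}}\le\rho_{\mathrm c}(n,K)\le\frac C{\sqrt{nL}}.
\end{equation}
\end{theorem}

\begin{proof}
The lower bounds and $\rho_2\le\rho_F$ follow from Theorem~\ref{thm:conv} and $\|R\|_2\le\|R\|_F\le\sqrt n\,\|R\|_{\mathrm c}$.

Let $L_0$ be a sufficiently large absolute constant. All radii are at most $1$, so the upper bound in \eqref{eq:main1} holds for $L<L_0$ with a suitable $C$. If $K\ge n^3$, then $L\ge\min\{n,3\ln n\}$, so $L<L_0$ also bounds $n$. This gives \eqref{eq:main2} for $L<L_0$.

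Now let $L\ge L_0$, and let $\ell$ be the largest power of two not exceeding $L/100$. Then $\ell>L/200\ge2^{12}$. Since $e^L\le3K$, we have $16^\ell\le e^{0.03L}\le(3K)^{0.03}$.

For \eqref{eq:main1}, take $h=1$. The matrix \eqref{eq:family} has order $2\ell+2\le n$, and \eqref{eq:size} gives
\[
\|A\|_2/\omega\le512\,\ell^2\,16^\ell\le L^2e^{0.03L}\le e^L/3\le K.
\]
Theorem~\ref{thm:fail} yields $\rho_F(n,K)\le6000/\sqrt\ell$.

For \eqref{eq:main2}, let $h$ be the largest power of two with $m=2h^2\ell\le n-2$. Then $m>(n-2)/4$ and $h\le\sqrt n$. Since $K\ge n^3$ and $K\ge e^{L_0}/3$,
\[
\|A\|_2/\omega\le128\,n^{5/2}\,16^\ell\le128\,K^{5/6}(3K)^{0.03}\le K.
\]
Theorem~\ref{thm:fail} yields $\rho_{\mathrm c}(n,K)\le6000/\sqrt{m\ell}$, which completes the proof.
\end{proof}

\begin{remark}[The iteration of Khouja, Mourrain, and Yakoubsohn]\label{rem:kmy}
In our notation, the iteration of \cite[Theorem 3]{kmy} is the $W$-method with denominators $d_{k,j}-d_{k,i}$ in \eqref{eq:step}. Theorem~\ref{thm:main} also holds for this iteration, started with $W_0^{\HH}=V_0^{-1}$. Three changes are needed.

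First, the bracket in \eqref{eq:Y} becomes $Y_kE_k-E_k\diag(Y_k^W)-\Delta_kY_k$. The proof of Theorem~\ref{thm:conv} then gives $\nu(Y_{k+1})\le(1.4+1.47+1)u_k^2/0.93\le5u_k^2$, as required. Second, the first recursion in \eqref{eq:lead} becomes $P_{l+1}=P_l(P_l\circ T)+U_l\diag(P_l)+Z_lP_l$. The middle term forces $i_p=i_{p'}$ for some $0<p'-p<m$, so it does not affect $\gamma$. Third, the entries of $D_k$ first occur in denominators in the next step, so Claim 3 of Theorem~\ref{thm:fail} holds with $k+1$ steps.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For simple eigenvalues and matched starts, the refinement methods of \cite{terao} converge quadratically from a residual of order $\omega/\sqrt L$. No condition that involves only $n$, $\|A\|_2$, $\omega$, and the spectral or Frobenius norm of the residual can improve this worst-case radius by more than a constant factor. If only the individual residuals are controlled and $K\ge n^3$, a further factor $\sqrt n$ is unavoidable. After one exact biorthogonalization, the $W$-method has the same worst-case order as the method that uses the inverse in every step.

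The results have several limits. The constants in Section~\ref{sec:fail} are large and have not been optimized, so the examples describe asymptotic behavior. The failing starts are complex, and their existence is proved without locating them in the polydisc. We prove a breakdown at some start and large growth on an open set, but not divergence on an open set. The cluster treatment of \cite{terao} is not analyzed, although Theorem~\ref{thm:conv} shows that under \eqref{eq:small} a threshold below three quarters of the smallest gap is never triggered. The columnwise radius for $K<n^3$ and the effect of rounding errors remain to be determined.

\end{document}
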